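\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\Ob}{{\overline\Omega}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Limit Domain of the Deep Ritz Method\\ with Boundary Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
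\maketitle

\begin{abstract}
We determine the limit of the Deep Ritz Method with boundary penalty for shallow $\tanh$ networks with bounded inner weights. Let the networks have $n$ neurons and outer weights of total size at most $n^\beta$, and let the penalization strength be $n^\sigma$. For all but countably many values of $\sigma/\beta$, the approximate minimizers converge in $H^1$ to the solution of the Dirichlet problem on an open subset of the domain. We characterize this subset by holomorphic peak functions and show that it can be smaller than the domain for every $\sigma>0$. Balls and convex polytopes are preserved, whereas every non-convex polytope develops cracks along the continuation of its faces. An open set is lost exactly when the boundary is not pluripolar in $\C^d$. There are smooth convex domains, arbitrarily close to a ball, that lose a whole neighbourhood of their boundary.
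\end{abstract}

\section{Introduction}

The Deep Ritz Method \cite{EYu} solves an elliptic equation by minimizing its energy over a class of neural networks. It needs no mesh, and the geometry of the domain enters only through integrals. On the other hand, a network cannot easily be made to vanish on the boundary. Dirichlet conditions are therefore commonly replaced by a penalty term whose strength grows with the size of the network.

M\"uller and Zeinhofer \cite{MZ} estimate the resulting error for arbitrary ansatz classes and study penalization strengths $\lambda_n\sim n^\sigma$. They point out that deep ReLU networks give a consistent method however fast the penalty grows. The reason is that these networks approximate every element of $H^1_0(\Omega)$ while vanishing exactly on the boundary, a feature they attribute to the ReLU activation.

An analytic network has less freedom, because smallness on the boundary can spread to interior points by analytic continuation. It is then natural to ask what the method converges to if the activation is analytic and the penalty still grows polynomially. We answer this question for shallow $\tanh$ networks with bounded inner weights.

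\subsection{Main Contribution and Related Work}

Let $A\in L^\infty(\Omega,\R^{d\times d})$ be symmetric and uniformly elliptic, let $f\in L^2(\Omega)$, and consider
\begin{equation}\label{eq:pde}
-\operatorname{div}(A\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma\coloneqq\partial\Omega .
\end{equation}
For fixed $R,\beta>0$ we minimize the penalized energy
\[
E_{\lambda_n}(v)=\frac12\int_\Omega A\nabla v\cdot\nabla v\dd x+\frac{\lambda_n}2\int_\Gamma v^2\dd s-\int_\Omega fv\dd x
\]
over the class
\begin{equation}\label{eq:class}
V_n=\Big\{\sum_{i=1}^n c_i\tanh(w_i\cdot x+b_i)\ \Big|\ |w_i|\le R,\ b_i\in\R,\ \sum_{i=1}^n|c_i|\le n^\beta\Big\}.
\end{equation}
Throughout we assume
\[
\lambda_n\to\infty,\qquad \lambda_n=n^{\sigma+o(1)}\ \text{ with }\sigma\ge0,\qquad\text{and we set}\quad\kappa\coloneqq\frac{\sigma}{2\beta}.
\]
The union of the classes $V_n$ is dense in $H^1(\Omega)$. Bounded inner weights and constrained outer weights are typical of random feature and randomized network solvers, see \cite{CCEY,HuWu}.

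Our main result, Theorem~\ref{thm:main}, shows that for all but countably many $\kappa$ the method converges strongly in $H^1(\Omega)$ to the solution of \eqref{eq:pde} with $\Omega$ replaced by an open set $\Omega_\kappa\subseteq\Omega$. This \emph{limit domain} is independent of $A$ and $f$, and Definition~\ref{def:domain} describes it in terms of holomorphic functions. Section~\ref{sec:shape} determines its shape in several situations, for every $\kappa>0$.
\begin{itemize}
\item For a ball or a convex polytope, $\Omega_\kappa=\Omega$.
\item Every non-convex polytope is slit along the continuation of a face. For large $\kappa$ it falls apart into convex cells, and the method solves a separate Dirichlet problem on each.
\item The set $\Omega_\kappa$ is dense in $\Omega$ if and only if $\Gamma$ is pluripolar in $\C^d$. Otherwise the method converges to zero for large $\kappa$.
\item There are $C^\infty$ uniformly convex domains, arbitrarily close to a ball, for which $\Omega_\kappa$ has positive distance from $\Gamma$.
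\end{itemize}
Consequently, the method is consistent on all smooth convex domains if and only if $\sigma=0$ (Theorem~\ref{thm:consistency}).

The convergence results known to us concern regimes in which the limit is the solution of \eqref{eq:pde}. For ReLU networks see \cite{MZ,DMZ,Woj}. Jiao et al.\ \cite{Jiao} obtain rates for $\tanh$ networks with a tuned penalty, allowing the weights in all layers to grow. Random feature methods are analysed in \cite{MingYu,CLP}. Fern\'andez \cite{Fer} studies a different defect of $\tanh$ solvers, namely minimizing sequences whose parameters diverge at fixed architecture. We are not aware of an earlier result in which the boundary penalty method converges to the solution on another domain.

The closest classical phenomenon concerns the incomplete polynomials of Lorentz \cite{Lorentz}. Uniform limits on $[0,1]$ of polynomials of degree $n$ with a zero of order at least $\theta n$ at the origin are exactly the continuous functions that vanish on $[0,\theta^2]$ \cite{SV,vG}. We borrow the idea of locating such a region through peak points from the theory of weighted polynomials \cite{ST}. In our problem the lost set may have measure zero and still change the limit. The main step of the proof is a pointwise estimate that detects such sets (Lemma~\ref{lem:key}).

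\section{Preliminaries}

This section fixes the notation and collects the tools used later.

\subsection{Sobolev spaces and Ritz sequences}

Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. We assume that $\Gamma$ is a finite union of $C^\infty$-embedded closed $(d-1)$-simplices, which includes all smooth domains. If the simplices can be chosen flat, we call $\Omega$ a \emph{polytope}. We write $\norm v_X=\sup_X|v|$, and $B_h(x)$ denotes an open ball in $\R^d$, with $B_h=B_h(0)$. Further, we set
\[
a(u,v)=\int_\Omega A\nabla u\cdot\nabla v\dd x,\qquad a_\lambda(u,v)=a(u,v)+\lambda\int_\Gamma uv\dd s,\qquad E=E_0,
\]
and $f(v)=\int_\Omega fv\dd x$. For an open set $D\subseteq\Omega$ we extend the elements of $H^1_0(D)$ by zero and denote the minimizer of $E$ over $H^1_0(D)$ by $u_D$. Thus $u^\ast\coloneqq u_\Omega$ solves \eqref{eq:pde}, and $u_\emptyset=0$.

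We call $v_n\in V_n$ a \emph{Ritz sequence} if $E_{\lambda_n}(v_n)-\inf_{V_n}E_{\lambda_n}\to0$. Comparison with $0\in V_n$ and Friedrichs' inequality give
\begin{equation}\label{eq:bounded}
\norm{v_n}_{H^1(\Omega)}^2+\lambda_n\norm{v_n}_{L^2(\Gamma)}^2\le C.
\end{equation}
A \emph{limit point} is a weak $H^1(\Omega)$ limit of a subsequence. By \eqref{eq:bounded}, limit points exist and belong to $H^1_0(\Omega)$.

For $X\in\{\Ob,\Gamma\}$ and every $\tau\in(0,1)$, the Gagliardo--Nirenberg inequality, applied on $\Omega$ or on each boundary simplex, provides $m$ and $C$ with
$\norm v_X\le C\norm v_{L^2(X)}^{1-\tau}\norm v_{C^m(\R^d)}^{\tau}$.
Since $\norm{v}_{C^m(\R^d)}\le C_mn^\beta$ on $V_n$, every sequence $v_n\in V_n$ with \eqref{eq:bounded} satisfies
\begin{equation}\label{eq:sup}
\norm{v_n}_\Ob\le n^{o(1)},\qquad \norm{v_n}_\Gamma\le n^{-\sigma/2+o(1)}.
\end{equation}

\subsection{Preliminaries from neural network theory}

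By a \emph{neuron} we mean a function $\tanh(w\cdot x+b)$ with $|w|\le R$. All neurons are holomorphic on the tube
\[
T=\{z\in\C^d\mid |\Im z|<r\},\qquad r\coloneqq\frac\pi{2R}.
\]
We denote the bounded holomorphic functions on $T$ by $H^\infty(T)$ and write $z^2=\sum_iz_i^2$ for $z\in\C^d$. Let $\K$ be the closed convex hull of the neurons in $C^1(\Ob)$. This set is symmetric, contains the constant $1$, and satisfies $V_n\subseteq n^\beta\K$. Our convention for the Fourier transform is $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}\dd x$.

The following two lemmas are proved in Appendix~\ref{app:tanh}.

\begin{lemma}[Approximation by $\tanh$ networks]\label{lem:approx}
Distances are taken in $C^1(\Ob)$.
\begin{enumerate}
\item[(i)] For every $N$ there is $C_N$ such that $\dist(g,V_n)\le C_Nn^{-N}$ for all $g\in n^\beta\K$.
\item[(ii)] If $g$ is a real Schwartz function with $[g]\coloneqq\int e^{r|\xi|}|\hat g(\xi)|\dd\xi<\infty$, then
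\[
\dist\big(g,\,CS[g]\,\K\big)\le C[g]e^{-2S}\quad\text{for all }S\ge1,
\]
where $C$ depends only on $\Omega$ and $R$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Analytic bounds]\label{lem:analytic}
Let $v_n\in V_n$ and $\ell\coloneqq\log n$, where $n\ge3$.
\begin{enumerate}
\item[(i)] For all $\eps,N>0$ there are $F_n\in H^\infty(T)$, real on $\R^d$, with
\[
\norm{F_n-v_n}_{C^2(\Ob)}=O(n^{-N}),\qquad\norm{F_n}_T=O(n^{\beta+\eps}).
\]
\item[(ii)] Define
\begin{equation}\label{eq:m}
m_n(x)\coloneqq\frac1\ell\Big(1+\int_\Omega\frac{\ell^d\,|\nabla v_n(t)|}{(1+\ell|x-t|)^{d+1}}\dd t\Big).
\end{equation}
For every $\rho>0$ there is $C$, independent of $n$, such that
\[
\ell^{-1}|\nabla v_n(x)|+\ell^{-2}|D^2v_n(x)|\le Cm_n(x)\quad\text{whenever }B_\rho(x)\subseteq\Omega .
\]
\end{enumerate}
\end{lemma}

\subsection{Preliminaries from pluripotential theory}

A subset of $\C^d$ is \emph{pluripolar} if some plurisubharmonic function $U\not\equiv-\infty$ equals $-\infty$ on it. We use three classical facts, all of which can be found in \cite[Chapters 4 and 5]{Klimek}.
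\begin{enumerate}
\item[(P1)] The supremum of a family of plurisubharmonic functions with a common upper bound has a plurisubharmonic upper semicontinuous regularization. The two functions agree outside a pluripolar set (Bedford and Taylor \cite{BT}).
\item[(P2)] If $K$ is compact and pluripolar and $\eta>0$, there is a polynomial $p$ of some degree $k\ge1$ with $\norm p_K\le\eta^k\sup_{|z|\le1}|p(z)|$ (Siciak).
\item[(P3)] For every ball $B\subset\R^d$ there is $C$ such that $|p(z)|\le C^k(1+|z|)^k\norm p_B$ on $\C^d$ for all polynomials $p$ of degree $k$ (Bernstein--Walsh inequality).
\end{enumerate}
The \emph{relative extremal function} of $\Gamma$ in $T$ is
\begin{equation}\label{eq:omega}
\omega(z)\coloneqq\sup\{U(z)\mid U\text{ plurisubharmonic on }T,\ U\le1,\ U|_\Gamma\le0\}.
\end{equation}
To estimate it we use two one-dimensional barriers.

\begin{lemma}[Barriers]\label{lem:barrier}
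Let $t\in\R$ and let $g\le1$ be subharmonic near the closed disc $|z-t|\le\varrho$.
\begin{enumerate}
\item[(i)] If $g\le0$ on $[t-\varrho,t]$ or on $[t,t+\varrho]$, then $g(z)\le2(|z-t|/\varrho)^{1/3}$ on the disc.
\item[(ii)] Let $N>0$ and let $J\subseteq[-1,1]$ be a closed interval of length $h>0$. If $g(s)\le0$ for all real $s$ in the disc with $\cos Ns\in J$, then $g(t)\le2\log(8/h)/(N\varrho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) assume by symmetry that the segment is $[t-\varrho,t]$. The function $2\Re\big(((z-t)/\varrho)^{1/3}\big)$ is harmonic on the slit disc, non-negative, and at least $1$ on the circle. The maximum principle gives the claim.

For (ii) let $G_J$ be the Green function of $\C\setminus J$ with pole at infinity and put $G(z)=G_J(\cos Nz)$. Then $G$ is continuous, and it is harmonic outside the real set $\{\cos Nz\in J\}$. Moreover $G(z)\ge G_{[-1,1]}(\cos Nz)=N|\Im z|$ and $G(t)\le\log(8/h)$. The function
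\[
\frac{\Re\big((z-t)^2\big)}{\varrho^2}+\frac{2G(z)}{N\varrho}
\]
is non-negative on $\R$. On the circle it is at least $1-2(\Im z)^2/\varrho^2+2|\Im z|/\varrho\ge1$. Hence it dominates $g$ on the disc, and we evaluate at $z=t$.
\end{proof}

\section{The limit problem of the boundary penalty method}

We first define the limit domain, without reference to networks or to the equation, and then prove that it governs every Ritz sequence.

\subsection{Peak functions and the limit domain}

By \eqref{eq:sup} and Lemma~\ref{lem:analytic}, a network of bounded energy has size at most about $n^{-\sigma/2}$ on $\Gamma$, $1$ on $\Omega$ and $n^\beta$ on $T$. The next definition records the relation between these three sizes in a form that does not involve $n$.

\begin{definition}\label{def:domain}
Let $\kappa\ge0$. We call $F\in H^\infty(T)$ a \emph{$\kappa$-peak function} at $x\in\Omega$ if
\[
|F(x)|=\norm F_\Ob=1\qquad\text{and}\qquad\norm F_\Gamma\,\norm F_T^{\,\kappa}<1 .
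\]
The \emph{limit domain} $\Omega_\kappa$ is the set of all $x\in\Omega$ that have a $\kappa$-peak function.
\end{definition}

\begin{lemma}[Basic properties]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(i)] The sets $\Omega_\kappa$ are open and decrease in $\kappa$.
\item[(ii)] If $x\in\Omega$ and $\dist(x,\Gamma)>r\sqrt\kappa$, then $x\in\Omega_\kappa$. In particular $\Omega_0=\Omega$.
\item[(iii)] If a real polynomial $p$ vanishes on $\Gamma$, then $\Omega\cap\{p\ne0\}\subseteq\Omega_\kappa$ for all $\kappa$.
\item[(iv)] On $\Omega_\kappa$ we have $\omega\ge\kappa/(1+\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F$ be a $\kappa$-peak function at $x_0$. As $\norm F_T\ge1$, it is also one for every smaller $\kappa$, and $\norm F_\Gamma<1$. By continuity there are $\alpha\in(0,1)$ and $h>0$ with
\begin{equation}\label{eq:slack}
\alpha\norm F_T^{\,\kappa}<1,\qquad|F|\le\alpha\ \text{ on }\Gamma+B_h,\qquad|F|\le1\ \text{ on }\Ob+B_h.
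\end{equation}
It follows that $B_h(x_0)\subseteq\Omega$ and that $F(\cdot+x_0-x)$ is a $\kappa$-peak function at every $x\in B_h(x_0)$.

(ii) Take $F(z)=e^{-(z-x)^2}$.

(iii) Let $p(x)\neq0$ and $\xi=\nabla p(x)/p(x)$. The polynomial $Q(z)=(1-\xi\cdot(z-x))\,p(z)/p(x)$ has $Q(x)=1$ and $\nabla Q(x)=0$. Thus $|Q(y)|\le1+L|y-x|^2$ on $\Ob$ for some $L>0$. Then $Q(z)e^{-L(z-x)^2}$ is bounded on $T$, peaks at $x$ and vanishes on $\Gamma$.

(iv) Let $F$ be a $\kappa$-peak function at $x$ and choose $M>\norm F_T$ with $\norm F_\Gamma\le M^{-\kappa}$. The function $(\kappa+\log|F|/\log M)/(1+\kappa)$ is admissible in \eqref{eq:omega} and equals $\kappa/(1+\kappa)$ at $x$.
\end{proof}

\subsection{A convergence theorem for the boundary penalty method}

We call $\kappa>0$ \emph{exceptional} if $\bigcap_{\kappa'<\kappa}H^1_0(\Omega_{\kappa'})\ne H^1_0(\Omega_\kappa)$. This property involves only $\Omega$ and $R$.

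\begin{theorem}\label{thm:main}
Let $(v_n)$ be a Ritz sequence and $\kappa=\sigma/(2\beta)$. Every limit point $u$ satisfies
\begin{equation}\label{eq:limit}
a(u,\varphi)=f(\varphi)\ \text{ for all }\varphi\in H^1_0(\Omega_\kappa),\qquad u\in H^1_0(\Omega_{\kappa'})\ \text{ for all }\kappa'\in[0,\kappa).
\end{equation}
At most countably many $\kappa$ are exceptional. For every other $\kappa\ge0$,
\[
v_n\to u_{\Omega_\kappa}\quad\text{strongly in }H^1(\Omega).
\]
\end{theorem}

\begin{proof}
As in a proof of Mosco convergence, we need one statement on recovery sequences and one on weak limits.
\begin{enumerate}
\item[(A)] For every $\varphi\in C_c^\infty(\Omega_\kappa)$ there are $\eps_n\to0$ and $\varphi_n\in\eps_nn^\beta\K$ such that $\varphi_n\to\varphi$ in $C^1(\Ob)$ and $\lambda_n\norm{\varphi_n}_\Gamma^2\to0$.
\item[(B)] If $v_n\in V_n$ satisfies \eqref{eq:bounded} and $0\le\kappa'<\kappa$, then all limit points of $(v_n)$ lie in $H^1_0(\Omega_{\kappa'})$.
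\end{enumerate}
These claims are proved in Sections~\ref{sec:recovery} and~\ref{sec:completing}. Claim (B) is the second part of \eqref{eq:limit}.

On $n^\beta\K$ the energy $E_{\lambda_n}$ is Lipschitz for the $C^1(\Ob)$ norm, with a constant that is polynomial in $n$. Lemma~\ref{lem:approx}(i) therefore yields
\begin{equation}\label{eq:relaxed}
E_{\lambda_n}(v_n)\le\inf_{n^\beta\K}E_{\lambda_n}+o(1).
\end{equation}
Take $\varphi$ and $\varphi_n$ as in (A). By convexity $(1-\eps_n)v_n+\varphi_n\in n^\beta\K$. Both $v_n$ and $\varphi_n$ are bounded in the norm induced by $a_{\lambda_n}$, so \eqref{eq:relaxed} gives
\[
0\le E_{\lambda_n}(v_n+\varphi_n)-E_{\lambda_n}(v_n)+o(1)=a_{\lambda_n}(v_n,\varphi_n)+E_{\lambda_n}(\varphi_n)+o(1).
\]
The boundary terms on the right tend to zero by (A), \eqref{eq:bounded} and the Cauchy--Schwarz inequality. Hence $0\le a(u,\varphi)+\frac12a(\varphi,\varphi)-f(\varphi)$. Replacing $\varphi$ by $t\varphi$ and letting $t\to0$ from both sides proves the first part of \eqref{eq:limit}.

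For different $\kappa$, the orthogonal complements of $H^1_0(\Omega_\kappa)$ in $\bigcap_{\kappa'<\kappa}H^1_0(\Omega_{\kappa'})$ are mutually orthogonal. Since $H^1_0(\Omega)$ is separable, only countably many of them are non-trivial.

If $\kappa$ is zero or not exceptional, every limit point lies in $H^1_0(\Omega_\kappa)$ and so equals $u\coloneqq u_{\Omega_\kappa}$. Thus the whole sequence converges weakly to $u$. Inserting the functions $\varphi_n$ in \eqref{eq:relaxed} and using density, we get $\limsup E(v_n)\le\limsup E_{\lambda_n}(v_n)\le E(u)$. Therefore $\limsup a(v_n,v_n)\le a(u,u)$, and the convergence is strong.
\end{proof}

\begin{remark}[Limitations]
The theorem gives no rate. The large parameter in its proof is $\log n$, so the limit may be approached slowly. At an exceptional value, if there is one, we obtain only \eqref{eq:limit}. We also assume that the integrals are evaluated exactly and that the optimization error tends to zero.
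\end{remark}

\begin{remark}[Growing inner weights]
If $R$ is replaced by any sequence $R_n\to\infty$, the method converges to $u^\ast$ for every $\sigma$. Indeed, by Lemma~\ref{lem:basic}(ii) a given $\varphi\in C_c^\infty(\Omega)$ is supported in the limit domain belonging to some large fixed $R$. Claim (A) and Lemma~\ref{lem:approx}(i) then give $\limsup E_{\lambda_n}(v_n)\le E(\varphi)$. So $\limsup E(v_n)\le E(u^\ast)$, which implies $v_n\to u^\ast$ as above.
\end{remark}

\subsubsection{Recovery sequences from powers of a peak function}\label{sec:recovery}

We use high powers of a peak function as mollifiers, as in Landau's proof of the Weierstrass theorem.

\begin{proof}[Proof of Claim (A)]
Let $F$ be a $\kappa$-peak function at $x_0$ and choose $\alpha,h$ as in \eqref{eq:slack}. By a partition of unity it suffices to treat $\varphi\in C_c^\infty(B_h(x_0))$. Put
\[
G(z)=F(x_0+z)\,\overline{F(x_0+\bar z)}\,e^{-\eta z^2},\qquad M=\norm F_T^2\,e^{\eta r^2}>1,
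\]
where $\eta>0$ is so small that $\alpha^2=M^{-\kappa_1}$ with some $\kappa_1>\kappa$. Then $G\ge0$ on $\R^d$, $G(0)=1$, and $|G(z)|\le Me^{-\eta|\Re z|^2}$ on $T$. By \eqref{eq:slack}, every $y\in B_h(x_0)$ satisfies
\begin{equation}\label{eq:G}
G(x-y)\le e^{-\eta|x-y|^2}\ \text{ for }x\in\Ob,\qquad G(x-y)\le\alpha^2\ \text{ for }x\in\Gamma.
\end{equation}
Since $G$ is Lipschitz near $0$, we have $Z_k\coloneqq\int_{B_h}G^k\ge ck^{-d}$. Define $g_k=Z_k^{-1}\,G^k*\varphi$.

By \eqref{eq:G} with $x=x_0$, the kernels $Z_k^{-1}G^k1_{B_h}$ form an approximate identity. Again by \eqref{eq:G}, the remaining part of the kernel contributes $O(k^de^{-\eta h^2k})$ to $g_k$ and $\nabla g_k$ on $\Ob$. Hence
\[
g_k\to\varphi\ \text{ in }C^1(\Ob),\qquad\norm{g_k}_\Gamma\le Ck^dM^{-\kappa_1k}.
\]
Shifting the contour of the Fourier integral within $T$ gives $|\widehat{G^k}(\xi)|\le CM^ke^{-r|\xi|}$. As $\hat\varphi$ is integrable, it follows that $[g_k]\le Ck^dM^k$.

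Choose $\beta'\in(0,\beta)$ with $\kappa_1\beta'>\kappa\beta=\sigma/2$, and let $k=\lfloor\beta'\log n/\log M\rfloor$. Then $\lambda_n\norm{g_k}_\Gamma^2\to0$ and $[g_k]\le n^{\beta'+o(1)}$. Lemma~\ref{lem:approx}(ii) with $S=\log^2n$ provides $\varphi_n\in n^{\beta'+o(1)}\K$ whose distance to $g_k$ in $C^1(\Ob)$ decays faster than every power of $n$. These functions have the required properties.
\end{proof}

\subsubsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:completing}

It remains to prove (B). The quantity $m_n$ from \eqref{eq:m} measures the oscillation of $v_n$ at the scale $1/\log n$. The triangle inequality shows that
\begin{equation}\label{eq:slow}
m_n(y)\le(1+\ell|x-y|)^{d+1}m_n(x).
\end{equation}
The next lemma says that, wherever a network is much larger than its oscillation, it can be corrected to a peak function at that very point.

\begin{lemma}[Pointwise estimate outside the limit domain]\label{lem:key}
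Let $v_n\in V_n$ satisfy \eqref{eq:bounded}, let $0\le\kappa'<\kappa$ and $\rho>0$. There are $C_1$ and $n_0$ such that
\[
|v_n(x)|\le C_1m_n(x)
\]
for all $n\ge n_0$ and all $x\in\Omega\setminus\Omega_{\kappa'}$ with $\dist(x,\Gamma)\ge2\rho$.
\end{lemma}

\begin{proof}
Let $\psi$ be the Fourier transform of a smooth even probability density supported in $B_1$. It is entire and satisfies $|\psi(z)|\le e^{|\Im z|}$. On $\R^d$ it is a Schwartz function with a non-degenerate maximum $\psi(0)=1$, and $|\psi|<1$ elsewhere. Hence there is $c\in(0,1)$ with
\begin{equation}\label{eq:psi}
|\psi(y)|\,\big(1+c|y|^2(1+|y|)^{d+2}\big)\le1\quad\text{for all }y\in\R^d.
\end{equation}
Choose $\eps>0$ so small that $\beta_1\coloneqq\beta+\eps(1+r+r^2)$ satisfies $\kappa'\beta_1<\sigma/2$, and set $k=\eps\log n$. Take $F_n$ from Lemma~\ref{lem:analytic}(i) with $N=\sigma+1$. The bounds \eqref{eq:sup} hold for $F_n$ as well. Since $m_n\ge1/\ell$, so does the estimate of Lemma~\ref{lem:analytic}(ii), and it suffices to prove the assertion with $F_n(x)$ in place of $v_n(x)$.

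Suppose that $x\in\Omega$, $\dist(x,\Gamma)\ge2\rho$ and $|F_n(x)|\ge C_0m_n(x)$, with $C_0\ge1$ to be chosen. We show that $x\in\Omega_{\kappa'}$ if $n$ is large. Consider $q(y)=F_n(x+y/k)/F_n(x)$ for real $|y|\le k\rho$. Lemma~\ref{lem:analytic}(ii) and \eqref{eq:slow} give
\[
|\nabla q(y)|+|D^2q(y)|\le\eta\,(1+|y|)^{d+1},\qquad\eta=C/C_0,
\]
where $C$ is independent of $x$, $n$ and $C_0$. Fix $C_0$ such that $2\eta\le c$. With $\xi=\nabla q(0)$, Taylor's formula reads $q(y)=1+\xi\cdot y+e(y)$, where $|\xi|\le\eta$ and $|e(y)|\le\eta|y|^2(1+|y|)^{d+1}$. Therefore
\begin{equation}\label{eq:q}
|q(y)(1-\xi\cdot y)|=\big|1-(\xi\cdot y)^2+e(y)(1-\xi\cdot y)\big|\le1+c|y|^2(1+|y|)^{d+2}.
\end{equation}
Now define
\[
P(z)=\frac{F_n(z)}{F_n(x)}\,\big(1-k\xi\cdot(z-x)\big)\,\psi\big(k(z-x)\big)\,e^{-k(z-x)^2}.
\]
We have $P(x)=1$, and $|P|\le1$ on $B_\rho(x)$ by \eqref{eq:psi} and \eqref{eq:q}. From $|F_n(x)|\ge1/\log n$, \eqref{eq:sup} and the bound on $\norm{F_n}_T$ we obtain, uniformly in $x$,
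\[
\norm P_{\Ob\setminus B_\rho(x)}\le n^{-\eps\rho^2+o(1)},\qquad\norm P_\Gamma\le n^{-\sigma/2+o(1)},\qquad\norm P_T\le n^{\beta_1+o(1)}.
\]
In the last estimate, the decay of the Gaussian in $\Re z$ absorbs the linear factor. As $\kappa'\beta_1<\sigma/2$, the function $P$ is a $\kappa'$-peak function at $x$ for all $n\ge n_0$, with $n_0$ independent of $x$.
\end{proof}

\begin{proof}[Proof of Claim (B)]
Young's inequality and \eqref{eq:bounded} give $\norm{\ell m_n}_{L^2(\Omega)}\le C$. By \eqref{eq:slow}, the function $m_n$ is Lipschitz on $\Ob$ with $|\nabla m_n|\le(d+1)\ell m_n$. So $m_n$ is bounded in $H^1(\Omega)$ and tends to zero in $L^2(\Omega)$.

Let $u$ be a limit point and $\chi\in C_c^\infty(\Omega)$. Apply Lemma~\ref{lem:key} with $2\rho=\dist(\supp\chi,\Gamma)$ and set
\[
\tilde v_n=\chi\,\sgn(v_n)\,\big(|v_n|-2C_1m_n\big)_+ .
\]
These functions are Lipschitz and bounded in $H^1(\Omega)$. They are supported in the compact sets $\supp\chi\cap\{|v_n|\ge2C_1m_n\}$, which lie in $\Omega_{\kappa'}$ for $n\ge n_0$. Thus $\tilde v_n\in H^1_0(\Omega_{\kappa'})$. Along the subsequence defining $u$ they converge to $\chi u$ in $L^2(\Omega)$, hence weakly in $H^1(\Omega)$. It follows that $\chi u\in H^1_0(\Omega_{\kappa'})$.

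Finally, $u\in H^1_0(\Omega)$, so Hardy's inequality shows that $\chi_ju\to u$ in $H^1(\Omega)$ for standard cutoffs $\chi_j$ exhausting $\Omega$. This proves (B) and finishes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Penalization strength and the shape of the limit domain}\label{sec:shape}

Theorem~\ref{thm:main} turns the consistency of the method into a geometric question. We examine it in three settings and collect the consequences in Theorem~\ref{thm:consistency}.

\paragraph{Polytopes}
Let $\Gamma$ be the union of flat simplices $S_1,\dots,S_m$, and let $H_i$ be the hyperplane containing $S_i$. The components of $\Omega^\circ\coloneqq\Omega\setminus\bigcup_iH_i$ are convex polytopes.

\begin{proposition}[Cracks]\label{prop:polytope}
For a polytope, $\Omega^\circ\subseteq\Omega_\kappa$ for all $\kappa$, with equality for all large $\kappa$. There is $c>0$ such that $\Omega_\kappa$ is disjoint from each of the sets
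\begin{equation}\label{eq:crack}
\Big\{x\in\Omega\cap H_i\ \Big|\ \dist(x,S_i)<c\Big(\frac\kappa{1+\kappa}\Big)^3\Big\}.
\end{equation}
If $\Omega$ is not convex and $\kappa>0$, at least one of these sets is non-empty.
\end{proposition}

\begin{proof}
The inclusion is Lemma~\ref{lem:basic}(iii) for a product of affine functions.

Let $x\in\Omega\cap H_i$. The real line through $x$ and the barycentre of $S_i$ meets $S_i$ in a segment. The length of this segment is bounded below, and its distance from $x$ is at most $C\dist(x,S_i)$. The complexified line meets $T$ in a strip of half-width $r$. Restricting the functions in \eqref{eq:omega} to this strip and using Lemma~\ref{lem:barrier}(i), we get $\omega(x)\le C\dist(x,S_i)^{1/3}$. Moreover, the harmonic measure of the segment in the strip is bounded below on bounded parts of the real axis. Hence $\sup_{\Omega\cap H_i}\omega<1$. By Lemma~\ref{lem:basic}(iv), the first bound gives the statement on \eqref{eq:crack} and the second gives $\Omega_\kappa=\Omega^\circ$ for large $\kappa$.

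Suppose that all sets \eqref{eq:crack} are empty for some $\kappa>0$. Let $B$ be a small ball around a point $p\in\Gamma$. The hyperplanes $H_i$ with $p\in S_i$ cover $B\cap\Gamma$ and miss $B\cap\Omega$. So $B\cap\Omega$ is a union of some of the convex cells into which they cut $B$. Each of these cells has $p$ in its closure, and since $\Omega$ is Lipschitz only one of them can occur. Thus $\Ob$ is connected and locally convex, hence convex by the Tietze--Nakajima theorem.
\end{proof}

For the L-shaped domain $(-1,1)^2\setminus[0,1)^2$, two slits run from the re-entrant corner along the negative coordinate axes as soon as $\kappa>0$. For large $\kappa$ they separate the domain into three unit squares.

\paragraph{Pluripolar boundaries}
Cracks have no interior. Whether an open set is lost turns out to be independent of $R$, $\beta$ and $\sigma>0$.

\begin{proposition}[Dichotomy]\label{prop:polar}
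If $\Gamma$ is pluripolar in $\C^d$, then $\Omega_\kappa$ is dense in $\Omega$ for all $\kappa$. Otherwise $\Omega_\kappa$ is dense for no $\kappa>0$ and is empty for all large $\kappa$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be pluripolar and $B_{2\rho}(x)\subseteq\Omega$. By (P2) and (P3), for every $\eta>0$ there is a polynomial $p$ of degree $k\ge1$ with $\norm p_{B_\rho(x)}=1$ and $\norm p_\Gamma\le\eta^k$. Put $F(z)=p(z)e^{-Lk(z-x)^2}$. Using (P3) again,
\[
\norm F_{B_\rho(x)}\ge e^{-Lk\rho^2},\qquad\norm F_{\Ob\setminus B_{2\rho}(x)}\le C^ke^{-4Lk\rho^2},
\]
with $C$ independent of $L$ and $\eta$. For a large fixed $L$, the maximum of $|F|$ on $\Ob$ is therefore attained at some $x'\in B_{2\rho}(x)$. The function $\tilde F=F/F(x')$ satisfies $\norm{\tilde F}_\Gamma\le(C'\eta)^k$ and, by (P3), $\norm{\tilde F}_T\le(C')^k$, where $C'$ is independent of $\eta$. For small $\eta$ it is a $\kappa$-peak function at $x'$.

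Now let $\Gamma$ not be pluripolar and denote the upper semicontinuous regularization of $\omega$ by $\omega^\ast$. Since $\omega=0$ on $\Gamma$, (P1) yields $x_0\in\Gamma$ with $\omega^\ast(x_0)=0$. For $\kappa>0$ the set $\{\omega^\ast<\kappa/(1+\kappa)\}$ is a neighbourhood of $x_0$, and it misses $\Omega_\kappa$ by Lemma~\ref{lem:basic}(iv). The maximum principle gives $\omega^\ast<1$ on $T$. Hence $\max_\Ob\omega^\ast<1$, and $\Omega_\kappa$ is empty for large $\kappa$.
\end{proof}

Real analytic boundaries are pluripolar. So are boundaries of Gevrey class $s<d/(d-1)$, by a theorem of Eroshkin \cite{Ero} that extends work of Coman, Levenberg and Poletsky \cite{CLPol}.

\paragraph{Small perturbations of a ball}
Smooth boundaries need not be pluripolar. The first non-pluripolar smooth curve in $\C^2$ is due to Diederich and Forn\ae ss \cite{DF}. In the spirit of their example, Appendix~\ref{app:example} uses a lacunary series to obtain a convex domain that recedes from every boundary point.

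\begin{proposition}[Loss of a boundary layer]\label{prop:example}
Let $N_j=2^{2^j}$ and
\[
\gamma(t)=\sum_{j\ge j_0}N_j^{-j}\cos(N_jt),\qquad\Omega=\{x\in\R^d\mid|x|^2<1+\gamma(x_1)\}.
\]
For large $j_0$ the domain $\Omega$ is smooth and uniformly convex, and it tends to the unit ball in every $C^m$ norm as $j_0\to\infty$. For every such $j_0$ and all $R,\kappa>0$, the set $\Omega_\kappa$ is relatively compact in $\Omega$. In particular, $\Gamma$ is not pluripolar.
\end{proposition}

We can now return to the Dirichlet problem \eqref{eq:pde}.

\begin{theorem}[Consistency of the boundary penalty method]\label{thm:consistency}
Let $(v_n)$ be a Ritz sequence.
\begin{enumerate}
\item[(i)] If $\sigma=0$, or if $\Omega$ is a ball or a convex polytope, then $v_n\to u^\ast$ in $H^1(\Omega)$.
\item[(ii)] Let $\sigma>0$, $f\ge0$ and $f\ne0$. If $\Omega$ is a non-convex polytope or $\Gamma$ is not pluripolar, then no subsequence of $(v_n)$ converges to $u^\ast$, not even weakly.
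\item[(iii)] Let $\sigma/\beta$ be sufficiently large, depending on $\Omega$ and $R$. If $\Omega$ is a polytope, then $v_n\to u_{\Omega^\circ}$ in $H^1(\Omega)$. If $\Gamma$ is not pluripolar, then $v_n\to0$ in $H^1(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) we have $\Omega_\kappa=\Omega$ by Lemma~\ref{lem:basic}(ii) and (iii). In (iii) the limit domain equals $\Omega^\circ$, respectively $\emptyset$, for all large parameters. In both cases $\kappa$ is not exceptional, and Theorem~\ref{thm:main} applies.

In (ii) every limit point lies in $H^1_0(\Omega_{\kappa/2})$. By Propositions~\ref{prop:polytope} and~\ref{prop:polar}, it has zero trace on a non-empty relatively open piece of a hyperplane inside $\Omega$. The weak Harnack inequality \cite[Theorem 8.18]{GT} shows that $u^\ast$ is locally bounded below by positive constants. So $u^\ast$ is not a limit point.
\end{proof}

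\begin{remark}[Other architectures]
The failure in (ii) is not specific to \eqref{eq:class}. Let $V_n$ be any classes that contain $0$ and whose elements extend holomorphically to a fixed tube $T$ with $\norm v_T\le n^\beta$. Cauchy's estimates show that \eqref{eq:sup} remains valid, and then \eqref{eq:omega} gives
\[
|v_n|\le n^{(\beta+\sigma/2)\omega-\sigma/2+o(1)}\quad\text{on }\Ob .
\]
Hence $v_n\to0$ uniformly on $\Ob\cap\{\omega\le\tau\}$ for every $\tau<\kappa/(1+\kappa)$. The estimates for $\omega$ in this section hold for every tube, so the cracks and boundary layers persist. This covers Fourier and Gaussian features of bounded scale with polynomially bounded coefficients. It also covers $\tanh$ networks of any fixed depth with bounded absolute row sums in the hidden layers and polynomially bounded output weights, because $|\tanh\zeta|\le1$ and $|\Im\tanh\zeta|\le2|\Im\zeta|$ for $|\Im\zeta|\le\pi/4$. We do not identify the exact limit for these classes.
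\end{remark}

\begin{remark}[Relation to error estimates]
Theorem~\ref{thm:consistency} is compatible with the estimate of \cite{MZ}. That estimate contains the best approximation error in the norm induced by $a_{\lambda_n}$, and in case (ii) this error does not tend to zero. For finite elements, the choice of the penalty is classically studied through its effect on the rate \cite{Bab,BE}. For the networks considered here it also decides which boundary value problem is solved.
\end{remark}

\appendix

\section{Approximation and analytic bounds for $\tanh$ networks}\label{app:tanh}

The proofs in this appendix use standard devices, among them the representation of plane waves by neurons as in \cite{Barron}. We give them in full because the exact width $r$ of the tube matters. Both lemmas rely on the formula
\begin{equation}\label{eq:sech}
\int_\R\sech^2(s)\,e^{-i\zeta s}\dd s=\frac{\pi\zeta}{\sinh(\pi\zeta/2)}.
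\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(i) Each derivative of a neuron is bounded on $\R^d$, uniformly in $w$ and $b$. Multiply by a fixed cutoff equal to $1$ near $\Ob$ and truncate the Fourier series on a large cube. This defines linear maps $\Pi_n$ of rank less than $n$ such that, for every $N$,
\[
\norm{g-\Pi_ng}_{C^1(\Ob)}\le C_Nn^{-N}
\]
for all neurons $g$, hence for all their convex combinations. Given a finite convex combination $g$, Carath\'eodory's theorem in the range of $\Pi_n$ yields a convex combination $g'$ of at most $n$ neurons with $\Pi_ng'=\Pi_ng$. Then $n^\beta g'\in V_n$ and $\norm{g-g'}_{C^1(\Ob)}\le2C_Nn^{-N}$. As $N$ is arbitrary, the claim follows by passing to the closure.

(ii) By \eqref{eq:sech}, we have $\int\sech^2(t-b)e^{i\zeta b}\dd b=\pi\zeta e^{i\zeta t}/\sinh(\pi\zeta/2)$. Integration in $t$ gives
\[
e^{i\zeta t}=1+\frac i\pi\sinh\Big(\frac{\pi\zeta}2\Big)\int_\R\big(\tanh(t-b)+\tanh b\big)e^{i\zeta b}\dd b .
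\]
Insert this with $\zeta=|\xi|/R$ and $t=R\,\xi\cdot x/|\xi|$ into the Fourier inversion formula for $g$, and take real parts. Note that $\sinh(\pi\zeta/2)\le e^{r|\xi|}$. The constant term and the part $|b|\le S$ form an integral of elements of $\K$ against a signed measure of total mass at most $CS[g]$. For $x\in\Ob$, the function $\tanh(t-b)+\tanh b$ and its gradient in $x$ are $O(e^{-2|b|})$. So the part $|b|>S$ has norm at most $C[g]e^{-2S}$ in $C^1(\Ob)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
(i) Choose an integer $m\ge(\beta+N)/\eps$ and set, for large $n$,
\[
F_n(z)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,v_n\big((1-jn^{-\eps})z\big).
\]
Then $v_n(x)-F_n(x)$ is an $m$-th finite difference of $t\mapsto v_n(tx)$ with step $n^{-\eps}$. Together with its first two derivatives in $x$, it is $O(n^{\beta-m\eps})$ on $\Ob$. For $z\in T$, all arguments $\zeta$ of $\tanh$ occurring in $F_n(z)$ satisfy $|\Im\zeta|\le(1-n^{-\eps})\pi/2$. There $|\tanh\zeta|\le1/\cos(\Im\zeta)\le n^\eps$, which gives the bound on $T$.

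(ii) Fix a Schwartz function $\Phi$ with $\hat\Phi=1$ on $B_2$, and let $K_s(t)=s^d\Phi(st)e^{-s|t|^2}$ for $s\ge1$. Then
\begin{equation}\label{eq:kernel}
|K_s(t)|+s^{-1}|\nabla K_s(t)|\le\frac{Cs^d}{(1+s|t|)^{d+1}},\qquad\int_{|t|\ge\rho}\big(|K_s|+|\nabla K_s|\big)\dd t\le Ce^{-cs}.
\end{equation}
The Fourier transform of $K_s$ is the convolution of $\hat\Phi(\cdot/s)$ with the centred Gaussian density of covariance $2s\,\mathrm{Id}$. Hence it is bounded, and $|\hat K_s-1|\le Ce^{-cs}$ on $B_s$.

By \eqref{eq:sech}, the gradient of a neuron $g$ is a superposition of the waves $e^{i\zeta w\cdot x}$ with amplitudes that decay exponentially in $|\zeta|$, uniformly in $w$ and $b$. Splitting at $|\zeta|=s/R$ gives
\[
\norm{\nabla g-K_s*\nabla g}_{C^1(\R^d)}\le Ce^{-cs}.
\]
Take $s=L\ell$, with a fixed $L\ge1$ so large that $n^\beta e^{-cs}\le1$. Summing over the neurons and using the tail bound in \eqref{eq:kernel}, we obtain
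\[
\partial^\alpha\nabla v_n(x)=\int_{B_\rho(x)}\partial^\alpha K_s(x-t)\,\nabla v_n(t)\dd t+O(1)\qquad\text{for }|\alpha|\le1.
\]
The first bound in \eqref{eq:kernel} now yields the claim.
\end{proof}

\section{A smooth convex domain that loses a boundary layer}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The series defining $\gamma$ converges in every $C^m(\R)$ and tends to zero there as $j_0\to\infty$. This gives the statements on smoothness and convexity. By Lemma~\ref{lem:basic}(iv) it suffices to show that $\omega(x)\to0$ as $\dist(x,\Gamma)\to0$ with $x\in\Omega$. The last assertion then follows from Proposition~\ref{prop:polar}.

\emph{Reduction to a graph.} Write $h_j=N_j^{-j}$, let $\gamma_j$ be the partial sum of $\gamma$ up to the index $j$, and let $I$ be the compact interval $\{t\in\R\mid t^2\le1+\gamma(t)\}$. Fix a function $U$ admissible in \eqref{eq:omega} and a unit vector $e\in\R^{d-1}$, and define
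\[
W(t,y)=\max\{U(t,\zeta e)\mid\zeta\in\C,\ \zeta^2=1+y-t^2\}.
\]
This function is defined on an open neighbourhood $O\subseteq\C^2$ of the graph of $\gamma|_I$, and $O$ does not depend on $U$ or $e$. As a maximum over the fibres of a proper holomorphic map, $W$ is plurisubharmonic or identically $-\infty$ \cite[Section 2.9]{Klimek}. It satisfies $W\le1$ on $O$ and $W\le0$ on the graph.

The derivatives $\gamma_{j-1}'$ are uniformly bounded on the strips $|\Im t|\le1/N_{j-1}=N_j^{-1/2}$. For large $j$, the set $O$ therefore contains all points $(t,\gamma_{j-1}(t)+y)$ with complex $t,y$ such that $\dist(t,I)\le N_j^{-1/2}$ and $|y|\le2h_j$. Here and below, the required size of $j$ is independent of $U$ and $e$. Consider the real bands
\[
D_j=\{(t,\gamma_{j-1}(t)+y)\mid t\in I,\ y\in[-h_j,h_j]\},\qquad s_j=\max\big(0,\sup\nolimits_{D_j}W\big).
\]
The bands converge to the graph, so $s_j\to0$ by upper semicontinuity.

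\emph{Passing from $D_{j+1}$ to $D_j$.} Fix $y\in[-h_j,h_j]$ and set $g(t)=W(t,\gamma_{j-1}(t)+y)-s_{j+1}$. Choose a closed interval $J\subseteq[-1,1]$ of length $h_{j+1}$ that contains $y/h_j$. If $t\in I$ and $\cos N_jt\in J$, then $(t,\gamma_{j-1}(t)+y)\in D_{j+1}$, and so $g(t)\le0$. For large $j$, Lemma~\ref{lem:barrier}(ii) with $\varrho=N_j^{-3/4}$ gives
\[
g(t)\le2N_j^{-1/4}\log(8/h_{j+1})\le N_j^{-1/12}
\]
at all $t\in I$ with distance at least $N_j^{-3/4}$ from the endpoints. On the two remaining pieces of $I$ we apply Lemma~\ref{lem:barrier}(i) to $g-N_j^{-1/12}$ with $\varrho=N_j^{-1/2}$, and obtain $g\le3N_j^{-1/12}$. Thus $s_j\le s_{j+1}+3N_j^{-1/12}$. Summing these inequalities and using $s_j\to0$, we get $s_j\le4N_j^{-1/12}$ for large $j$.

\emph{Conclusion.} For fixed $t\in I$, apply Lemma~\ref{lem:barrier}(i) to $y\mapsto W(t,\gamma_{j-1}(t)+y)-s_j$ on the discs of radius $h_j$ around $\pm h_j$. This yields
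\[
W(t,\gamma_{j-1}(t)+y)\le\tau_j\coloneqq4N_j^{-1/12}+2\big(3h_{j+1}/h_j\big)^{1/3}\qquad\text{for real }|y|\le h_j+3h_{j+1}.
\]
Let $x\in\Omega$ satisfy $1+\gamma(x_1)-|x|^2\le h_{j+1}$. Then $x_1\in I$, and since $|\gamma-\gamma_{j-1}|\le h_j+2h_{j+1}$, the last estimate applies at the point $(x_1,|x|^2-1)$. Choosing $e$ parallel to $(x_2,\dots,x_d)$ gives $U(x)\le W(x_1,|x|^2-1)\le\tau_j$. As $U$ was arbitrary, $\omega\le\tau_j$ on a neighbourhood of $\Gamma$ in $\Omega$. Since $\tau_j\to0$, the proof is complete.
\end{proof}

\end{document}
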